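\documentclass{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}
\newcommand{\R}{\mathbf{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\title{Aiming without replacement:\\ shuffled SGD can stand still where SGD converges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under interpolation, quadratic growth and the aiming condition, SGD with independent samples tolerates a stepsize of order $1/\beta$ and makes constant progress in $O(\kappa)$ steps. Here $\beta$ is the smoothness constant and $\kappa$ the condition number. We ask how much of this survives when the data are shuffled. For $3\le n\lesssim\kappa$ we construct $n$ smooth losses on $\R^{n+1}$ that satisfy all of these assumptions globally, and an open ball of non-solutions. Every epoch returns each point of the ball exactly to itself, in every order and at every stepsize between $C/(\beta\sqrt{n\kappa})$ and $2/\beta$. The threshold is sharp. With nonincreasing stepsizes, shuffled SGD therefore needs $\Theta(\sqrt n\,\kappa^{3/2})$ sample gradients in the worst case, more than full-batch gradient descent. The factor $\sqrt n$ comes from the feature that separates aiming from quasar-convexity: the nearest solution moves with the iterate. For convex solution sets and $n\lesssim\sqrt\kappa$, we prove that the sharp threshold is $1/(\beta\sqrt\kappa)$.
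\end{abstract}

\section{Introduction}
Overparametrized models are trained with large stepsizes on losses whose minimizers form curved sets. Liu, Drusvyatskiy, Belkin, Davis and Ma \cite{aiming} gave an explanation for why this works. They require the negative gradient of the average loss to correlate with the direction to the \emph{nearest} minimizer. Under this aiming condition, one sample gradient per step yields the same worst-case rate as one full gradient. Their argument does not depend on the shape of the solution set, so replacing a fixed minimizer by the nearest one appears to cost nothing.

The argument does need every sampled gradient to be conditionally unbiased. Training code usually shuffles the data and visits each sample once per epoch. For convex losses this is harmless: Z.~Liu \cite{zliu} recently showed that random reshuffling has guarantees at least as good as those of independent sampling, even at large stepsizes. Under the Polyak--{\L}ojasiewicz (P{\L}) inequality, the known bounds favor reshuffling on ill-conditioned interpolation problems \cite{fan}. It is therefore natural to ask whether aiming also permits large steps after shuffling, and whether the moving target is still free.

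\begin{quote}
We show that the answer to both questions is no. For shuffled SGD, aiming allows no larger stepsize than the P{\L} inequality that it implies, however the orders are chosen. When the nearest solution is a Lipschitz function of the iterate, the admissible stepsize can be $\sqrt n$ times larger.
\end{quote}

\subsection{Outline of main results.}
Let $\cL=\frac1n\sum_{i=1}^n\ell_i$, where the losses $\ell_i$ are nonnegative, have $\beta$-Lipschitz gradients, and have a nonempty set $S$ of common zeros. The two conditions of \cite{aiming} are
\begin{align}
\cL(w)&\ge\tfrac\alpha2\dist^2(w,S),\tag{QG}\label{QG}\\
\langle\nabla\cL(w),w-\bar w\rangle&\ge\theta\,\cL(w)\quad\text{for some }\bar w\in\proj_S(w).\tag{Aiming}\label{Aim}
\end{align}
Put $\kappa=\beta/\alpha$. With independent samples and stepsize $\theta/(2\beta)$, each step multiplies $\EE\dist^2(w,S)$ by at most $1-\theta^2/(4\kappa)$ \cite[Lemma 2.3]{aiming}. Our main result shows that at this stepsize, and at much smaller ones, shuffled SGD may make no progress.

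\begin{theorem}[Informal]
Let $3\le n\lesssim\kappa$. There is a smooth problem satisfying \eqref{QG} and \eqref{Aim} everywhere, and an open ball disjoint from $S$, on which every epoch with stepsize
\[
\frac{\theta}{\beta\sqrt{n\kappa}}\lesssim\eta\le\frac2\beta
\]
acts as the identity map, regardless of the order. At stepsizes below a constant fraction of the left endpoint, random reshuffling converges linearly on every problem in the class.
\end{theorem}

One problem serves all orders and all stepsizes in the range. Tuning the stepsize to the problem does not avoid the trap, and neither does choosing the orders adaptively. The resulting slowdown relative to independent sampling is of order $\sqrt{n\kappa}$. Our second result identifies the part of it that is due to the geometry of $S$.

\begin{theorem}[Informal]
Let $3\le n\lesssim\sqrt\kappa$. If $S$ is convex, random reshuffling converges linearly for $\eta\lesssim\theta/(\beta\sqrt\kappa)$. The same holds, with high probability, from points sufficiently close to a solution set of positive reach. This threshold is sharp even when $S$ is a hyperplane.
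\end{theorem}

When the minimizer is unique, aiming is the same as quasar-convexity \cite{hardt,hinder}. The two theorems thus separate aiming from quasar-convexity with a unique minimizer by a factor $\sqrt n$, for the same algorithm and the same constants.

The regime $n\lesssim\kappa$ is the natural one for overparametrized least squares. If the $n$ residuals have independent gradients at a solution, then the Hessian of $\cL$ there has rank $n$ and trace at most $\beta$. This forces $\kappa\ge n$.

\subsection{Comparison to existing work.}
Table~\ref{tab} collects the relevant bounds. The closest result is due to Fan, Thrampoulidis and Schmidt \cite[Theorem 1]{fan}; see also \cite{mkr}. Under the P{\L} inequality and interpolation, their theorem gives linear convergence of random reshuffling for $\eta\beta\lesssim\min\{1/n,1/\sqrt{n\kappa}\}$. Conditions \eqref{QG} and \eqref{Aim} imply the P{\L} inequality $\|\nabla\cL\|^2\ge\frac12\alpha\theta^2\cL$, by Cauchy--Schwarz. For $n\lesssim\kappa$, our construction shows that their stepsize and their complexity $\sqrt n\kappa^{3/2}$ are optimal, and remain so when aiming is added. For convex $S$ we improve their bound to $\kappa^{3/2}+n\kappa$, without assuming that any loss is convex.

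\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|c|c|c|c|}
\hline
Reference & Sampling & Condition & Stepsize $\eta\beta$ & Sample gradients\\ \hline
\cite{polyak} & full batch & P{\L} & $1$ & $O(n\kappa)$\\ \hline
\cite{bassily} & independent & P{\L} & $1/\kappa$ & $O(\kappa^2)$\\ \hline
\cite{aiming} & independent & aiming & $1$ & $O(\kappa)$\\ \hline
\cite{fan} & reshuffled & P{\L} & $1/\sqrt{n\kappa}$ & $O(\sqrt n\kappa^{3/2})$\\ \hline
{\bf This work} & shuffled & aiming & $\Theta(1/\sqrt{n\kappa})$ & $\Theta(\sqrt n\kappa^{3/2})$\\ \hline
{\bf This work} & shuffled & aiming, convex $S$ & $\Theta(1/\sqrt\kappa)$ & $\Theta(\kappa^{3/2})$\\ \hline
\end{tabular}
\caption{Cost of reducing the error by a constant factor, for $\theta=1$ and $n\lesssim\kappa$ ($n\lesssim\sqrt\kappa$ in the last row). In the P{\L} rows, $\alpha$ is the P{\L} constant. Our upper bounds use uniformly random orders. Our lower bounds allow all orders and all nonincreasing epoch stepsizes up to $2/\beta$.}
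\label{tab}
\end{table}

Lower bounds for shuffling have mostly concerned sublinear rates with noise at the solution \cite{rajput,safran,cha}. Rajput, Gupta and Papailiopoulos \cite{rajput} showed that the excursion of size $\eta\sqrt n$ within an epoch can create a bias of the same order, and our trap works at this scale. Cha, Lee and Yun \cite{cha} also treat arbitrary orders and P{\L} functions. The additional difficulty here is that the bias must cancel all progress on a function that aims at every point. Theorem~\ref{thm:regular} shows that at this scale the cancellation is impossible when $S$ is convex and $1\ll n\ll\kappa$. De Sa \cite{desa} and the recent paper \cite{whywhen} give quadratic examples on which reshuffling compares unfavorably with independent sampling. These concern norms of matrix products, whereas our example is a failure to converge.

The motion of the nearest minimizer is a recognized obstacle in analyses of momentum \cite{gupta,hermant}, where it is handled by extra assumptions on $S$. We know of no earlier proof that this motion slows an algorithm down. Our upper bound for convex $S$ uses the swap coupling of Nagaraj, Jain and Netrapalli \cite{nagaraj}. The bias of order $\eta$ that remains in that case is familiar from the backward error analysis of Smith, Dherin, Barrett and De \cite{smith}.

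\section{Main results}
We impose the hypotheses of \cite{aiming} on the whole space.

\begin{assumption}[Running assumptions]\label{ass}
{\rm Let $n\ge2$, $0<\alpha\le\beta$ and $\theta\in(0,1]$. The losses $\ell_1,\dots,\ell_n\colon\R^d\to\R$ and their average $\cL$ satisfy the following.
\begin{enumerate}
\item {\bf(Interpolation)} Each $\ell_i$ is nonnegative, and $S=\{\cL=0\}$ is nonempty.
\item {\bf(Smoothness)} Each $\nabla\ell_i$ is $\beta$-Lipschitz.
\item {\bf(Quadratic growth)} Inequality \eqref{QG} holds on $\R^d$.
\item {\bf(Aiming)} Inequality \eqref{Aim} holds on $\R^d$.
\end{enumerate}}
\end{assumption}

An \emph{order} is a bijection $\pi\colon\{0,\dots,n-1\}\to\{1,\dots,n\}$. An \emph{epoch} with order $\pi$ and stepsize $\eta$ is the map $\Phi_{\eta,\pi}(w_0)=w_n$, where
\[
w_{t+1}=w_t-\eta\nabla\ell_{\pi(t)}(w_t),\qquad t=0,\dots,n-1.
\]
\emph{Shuffled SGD} is any sequence $u_{k+1}=\Phi_{\eta_k,\pi_k}(u_k)$. This includes cyclic orders, shuffling once, and adaptive rules such as GraB \cite{grab}. In \emph{random reshuffling} the orders $\pi_k$ are independent and uniform.

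\subsection{Shuffling with a general solution set}
The following is our main theorem. All proofs are in Appendix~\ref{app}.

\begin{theorem}[The trap]\label{thm:trap}
There are absolute constants $c,C>0$ with the following property. Let $0<\alpha\le\beta$, $\theta\in(0,1]$ and $3\le n\le c\kappa$, and set
\[
\eta_\star=\frac{C\theta}{\beta\sqrt{n\kappa}}.
\]
There exist $C^\infty$ losses on $\R^{n+1}$ satisfying Assumption~\ref{ass}, with $S$ a smooth hypersurface, and a nonempty open ball $U$ disjoint from $S$, such that the following hold.
\begin{enumerate}
\item[(a)] We have $\Phi_{\eta,\pi}(w)=w$ for every $w\in U$, every order $\pi$ and every $\eta\in[\eta_\star,2/\beta]$.
\item[(b)] Let $w_0\in U$ and $w_{t+1}=w_t-\eta_t\nabla\ell_{i_t}(w_t)$, with arbitrary indices $i_t$ and $0\le\eta_t\le2/\beta$. Then $\dist(w_t,S)\ge\frac9{10}\dist(w_0,S)$ whenever $\sum_{j<t}\eta_j\le c/(\alpha\theta)$.
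\end{enumerate}
\end{theorem}

We describe the idea, taking $\beta$ of order one. Write $w=(z,x)\in\R\times\R^n$ and let $\one$ be the all-ones vector. Near the trap, the sample gradients differ from the full gradient by constant vectors:
\[
\nabla\ell_i=\nabla\cL-G\,(0,e_i-\tfrac1n\one),
\]
where $G$ is large. Once a set $A$ of $t$ samples has been used, $x$ is close to $\eta G(\one_A-\frac tn\one)$. The average of its signs is $m_t=2t/n-1$. The iterate therefore reveals the time $t$, whatever the order was.

We take $S$ to be a slightly corrugated hyperplane, chosen so that the direction from the nearest solution to $w$ is approximately $\nu=(1,-\sigma\sign(x)/\sqrt n)$. Here $\sigma$ is a small constant. For any scalar $a_t$, the vector
\[
g_t=(1,0)+a_t\Big(m_t,\frac{\one}{\sigma\sqrt n}\Big)
\]
satisfies $\langle g_t,\nu\rangle=1$ at time $t$. Bounded scalars $a_t$ can be chosen so that $\sum_tg_t=0$. Each $g_t$ then aims at its own nearest solution, yet the vectors cancel over an epoch. For a fixed $\nu$ this could not happen.

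It remains to realize the $g_t$ as gradients of one smooth function that aims everywhere. This is possible once the excursion $\eta G\sqrt n$ exceeds a constant. Nonnegativity of the losses permits $G$ of order $\sqrt\kappa/\theta$, which gives the value of $\eta_\star$.

The next theorem shows that $\eta_\star$ cannot be lowered by more than a constant factor.

\begin{theorem}[Contraction below the threshold]\label{thm:general}
Suppose that Assumption~\ref{ass} holds and $\eta\le\frac1{200\beta}\min\{\frac1n,\frac{\theta}{\sqrt{n\kappa}}\}$. For every $w_0$ and a uniformly random order $\pi$,
\begin{equation}\label{eq:contract}
\EE\dist^2(\Phi_{\eta,\pi}(w_0),S)\le\Big(1-\frac{\alpha\theta\eta n}4\Big)\dist^2(w_0,S).
\end{equation}
\end{theorem}

This range of stepsizes already follows from \cite{fan}, with a rate proportional to $\alpha\theta^2$. We need the rate $\alpha\theta$ in order to match the lower bound in all three parameters.

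\subsection{Shuffling with a Lipschitz projection}
The trap lies where the nearest solution jumps. Where the projection is Lipschitz, the factor $\sqrt n$ disappears.

\begin{theorem}[Contraction with a Lipschitz projection]\label{thm:regular}
Suppose that Assumption~\ref{ass} holds, and that $\proj_S$ is single-valued and $\Lambda$-Lipschitz on the closed ball of radius $\dist(w_0,S)$ around $w_0$. Then \eqref{eq:contract} holds whenever
\[
\eta\le\frac1{200\beta}\min\Big\{\frac1n,\frac{\theta}{\sqrt\kappa+\Lambda}\Big\}.
\]
If $S$ is convex, this applies at every $w_0$ with $\Lambda=1$.
\end{theorem}

The remaining factor $\sqrt\kappa$ has a different cause. The samples already used may account for all of the aiming, leaving the unused ones free to point away from $S$.

\begin{theorem}[A trap with a flat solution set]\label{thm:flat}
There are absolute constants $c,C>0$ such that, for $3\le n\le c\sqrt\kappa$, all conclusions of Theorem~\ref{thm:trap} hold with $S$ a hyperplane and $\eta_\star=C\theta/(\beta\sqrt\kappa)$.
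\end{theorem}

\section{Consequences for complexity and local convergence}
The two parts of Theorem~\ref{thm:trap} combine into a bound on running time. Large steps are wasted, and small steps are slow.

\begin{corollary}[The cost of shuffling]\label{cor:cost}
There are absolute constants $c,C>0$ such that the following hold for $3\le n\le c\kappa$, with $N=\sqrt n\,\kappa^{3/2}/\theta^2$.
\begin{enumerate}
\item Let $\varepsilon\in(0,\frac12]$. Under Assumption~\ref{ass}, random reshuffling with a suitable constant stepsize achieves $\EE\dist^2(u_k,S)\le\varepsilon\dist^2(u_0,S)$ using $nk\le CN\log(1/\varepsilon)$ sample gradients.
\item There is a problem satisfying Assumption~\ref{ass}, and an open ball of initial points outside $S$, for which every run of shuffled SGD with $2/\beta\ge\eta_0\ge\eta_1\ge\cdots\ge0$ satisfies
\[
\dist(u_k,S)\ge\tfrac9{10}\dist(u_0,S)\qquad\text{whenever }nk\le cN.
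\]
\end{enumerate}
For $3\le n\le c\sqrt\kappa$, both statements hold within the class of problems with convex $S$, with $N=\kappa^{3/2}/\theta^2$.
\end{corollary}

The orders and stepsizes in the second statement may be chosen with full knowledge of the problem. On the same problem, independent sampling needs $O(\kappa/\theta^2)$ sample gradients, and gradient descent needs $O(n\kappa/\theta^2)$.

Curved solution sets admit the larger stepsize locally. Recall that $S$ has \emph{reach} at least $\rho$ if every point at distance less than $\rho$ from $S$ has a unique nearest point in $S$.

\begin{corollary}[Convergence within the reach]\label{cor:reach}
Suppose that Assumption~\ref{ass} holds and $S$ has reach at least $\rho$. Fix $\delta\in(0,1)$, and suppose that $\dist(u_0,S)\le\sqrt\delta\rho/4$ and $\eta\le\frac1{200\beta}\min\{\frac1n,\frac{\theta}{\sqrt\kappa+2}\}$. With probability at least $1-\delta$, random reshuffling satisfies
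\[
\dist^2(u_k,S)\le\frac1\delta\Big(1-\frac{\alpha\theta\eta n}4\Big)^k\dist^2(u_0,S)\qquad\text{for all }k\ge0.
\]
\end{corollary}

The reach is the correct length scale here. The trap of Theorem~\ref{thm:trap} lies at a distance from $S$ that is at most a constant multiple of the reach; see Section~\ref{sec:cors}.

\section{Conclusion}
Under aiming, large stepsizes depend on independent sampling. Shuffling costs a factor $\sqrt\kappa$ in the worst case when the solution set is flat, and a further factor $\sqrt n$ when the nearest solution can jump. Our examples are purpose-built, and we do not claim that such traps occur in wide networks. They show that a large-stepsize theory of shuffled training must use more than aiming and quadratic growth of the average loss. The complexity lower bound concerns nonincreasing stepsizes that are constant within each epoch. We do not know whether other schedules can beat it.

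\appendix
\section{Missing proofs}\label{app}

\subsection{Proof of Theorem~\ref{thm:trap}}\label{sec:trap}
We will fix four absolute constants $\sigma,\gamma,\beta_0,\mu$, in this order. The constant $\beta_0$ is large and the others are small. Implied constants never depend on $n,\kappa,\theta,\eta,\beta_0$ or $\mu$. They may depend on $\sigma$ once it has been fixed, and they depend on $\gamma$ only where we write $O_\gamma$. Hessians are measured in operator norm.

Multiplying the losses by a constant and dividing the stepsize by it changes neither the iterates nor $\kappa$ and $\theta$. We may therefore assume $\beta=\beta_0$. Define $G$ and $R$ by
\[
\alpha=\frac1{80\,\theta^2G^2},\qquad R=20\,\theta G^2=\frac1{4\alpha\theta}.
\]
Then $\theta G=\sqrt{\kappa/(80\beta_0)}$. For suitable $c$ and $C$, the hypotheses $n\le c\kappa$ and $\eta\ge\eta_\star$ give, respectively,
\begin{equation}\label{eq:regime}
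\sqrt n\le\mu\,\theta G\qquad\text{and}\qquad\eta G\sqrt n\ge1/\mu.
\end{equation}
The estimates that determine $\beta_0$ use only $\theta G\ge1$, so the choice of constants is not circular.

Fix an even $C^\infty$ function $\chi\colon\R\to[0,1]$ that equals one on $[-1,1]$, is positive on $(-2,2)$, and vanishes elsewhere. Put $\zeta(u)=u\chi(u)$. Points are written $w=(z,x)\in\R\times\R^n$.

\paragraph{Step 1: the solution set and a background loss.}
Let $\psi(u)=|u|\,\chi(4(|u|-1))$. This function is smooth, even and compactly supported. It satisfies $0\le\psi(u)\le|u|$, with $\psi(u)=|u|$ for $\frac34\le|u|\le\frac54$. Define
\[
P(x)=\frac{\sigma^2R}n\sum_{i=1}^n\psi\Big(\frac{\sqrt n\,x_i}{\sigma R}\Big),\qquad
h(z,x)=z+R-\chi\Big(\frac{4(z+R)}R\Big)P(x).
\]
We have $0\le P\le2\sigma^2R$ and $\|\nabla P\|=O(\sigma)$. The Hessian of $P$ is diagonal and has norm $O(1/R)$. Fix $\sigma\le1/10$ so small that
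\begin{equation}\label{eq:h}
\|\nabla h-(1,0)\|\le1/20\qquad\text{everywhere}.
\end{equation}
Then $h$ is strictly increasing in $z$, and its zero set is the graph
\[
S=\{(z,x):z=P(x)-R\}.
\]

For $u>0$ put
\[
b(u)=2+\chi(10(u-1))\Big(\frac{2\theta u}{1+2\theta(u-1)}-2\Big),
\]
where the second term is zero outside $[0.8,1.2]$. On that interval the fraction lies between $\frac85\theta$ and $3$, so $\frac85\theta\le b\le3$ everywhere. Define $\Theta(0)=0$ and
\[
\Theta(u)=\exp\int_1^{|u|}\frac{b(v)}v\,dv\quad(u\ne0),\qquad\cL_0=10\,G^2\,\Theta(h/R).
\]

\begin{lemma}\label{lem:background}
The function $\cL_0$ is $C^\infty$, has zero set $S$, and satisfies $\|\nabla^2\cL_0\|=O(1)$. For all $w$ and all $\bar w\in\proj_S(w)$,
\[
\cL_0(w)\ge\alpha\dist^2(w,S),\qquad\langle\nabla\cL_0(w),w-\bar w\rangle\ge\tfrac75\theta\,\cL_0(w).
\]
On the slab $|z|\le R/10$ we have $\cL_0=10G^2+z\ge8G^2$. The same statements hold if $P$ is replaced by zero.
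\end{lemma}
\begin{proof}
The function $\Theta$ is a constant multiple of $u^2$ for $|u|\le0.8$, and also for $|u|\ge1.2$. Hence it is smooth, with $|\Theta''|=O(1)$ uniformly in $\theta$. Since $|b-2|\le2$, we have $\Theta(u)\ge0.64u^2$. On $[0.9,1.1]$ we have $\Theta(u)=1+2\theta(u-1)$, which gives the formula on the slab.

The Hessian of $h$ is $O(1/R)$ and vanishes where $|h|\ge R$. Thus $\|\nabla^2\cL_0\|=O(G^2/R^2)=O(1)$. Moving parallel to the $z$-axis and using \eqref{eq:h} gives $\dist(w,S)\le\frac{20}{19}|h(w)|$. Since $10G^2/R^2=2\alpha$, we obtain
\[
\cL_0\ge1.28\,\alpha h^2\ge\alpha\dist^2(\cdot,S).
\]
Finally, $h(\bar w)=0$ and \eqref{eq:h} imply
\[
|\langle\nabla h(w),w-\bar w\rangle-h(w)|\le\tfrac1{10}\|w-\bar w\|\le\tfrac2{19}|h(w)|.
\]
Off $S$ we have $\nabla\cL_0=b(|h|/R)\,\cL_0\nabla h/h$. Aiming follows because $\frac85\cdot\frac{17}{19}\ge\frac75$.
\end{proof}

We next locate the nearest solutions to points near the origin. For $s\in\{\pm1\}^n$ put $\nu_s=(1,-\sigma s/\sqrt n)$, and let $\lambda=R/(1+\sigma^2)$. Call $s$ a \emph{sign vector} of $x$ if $s_ix_i\ge0$ for all $i$.

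\begin{lemma}\label{lem:nearest}
We have $\dist(0,S)=R/\sqrt{1+\sigma^2}$. If $w=(z,x)$ satisfies $\|w\|\le R$ and $\bar w\in\proj_S(w)$, then some sign vector $s$ of $x$ satisfies
\[
\|w-\bar w-\lambda\nu_s\|\le4\sqrt{R\|w\|}.
\]
\end{lemma}
\begin{proof}
The point $p_s=-\lambda\nu_s$ is the projection of the origin onto the half-space $\{\langle\nu_s,\cdot\rangle\le-R\}$. It belongs to $S$, because $\psi(u)=|u|$ at $u=\pm1/(1+\sigma^2)$.

Let $\bar w=(\bar z,\bar x)$ be any point of $S$, and let $s$ be a sign vector of $\bar x$. Since $P(\bar x)\le\sigma\|\bar x\|_1/\sqrt n$, the point $\bar w$ lies in that half-space. Therefore
\begin{equation}\label{eq:pyth}
\|\bar w-p_s\|^2\le\|\bar w\|^2-\|p_s\|^2.
\end{equation}
As $\|p_s\|=R/\sqrt{1+\sigma^2}$ for every $s$, this proves the first claim.

Now let $\bar w\in\proj_S(w)$. The set $S$ is invariant under changing the sign of any $x$-coordinate, so $x_i\bar x_i\ge0$ for all $i$. We may thus take $s$ to be a sign vector of both $x$ and $\bar x$. Moreover,
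\[
\|\bar w\|\le\|w\|+\|w-p_s\|\le\|p_s\|+2\|w\|.
\]
By \eqref{eq:pyth}, $\|\bar w-p_s\|^2\le8R\|w\|$. Adding $\|w\|\le\sqrt{R\|w\|}$ gives the second claim.
\end{proof}

\paragraph{Step 2: reading the time from the iterate.}
Fix an odd nondecreasing $C^\infty$ function $\varphi$ that vanishes on $[0,\frac18]$ and equals one on $[\frac14,\infty)$. For $x\ne0$ define
\[
r=\frac{\|x\|}{\sqrt n},\qquad\varphi_i=\varphi(x_i/r),\qquad T=\frac1n\sum_i\varphi_i,\qquad Q=1-\frac1n\sum_i\varphi_i^2.
\]
The map $v\mapsto\frac1n\sum_i\varphi(\sqrt n\,v_i)$ has gradient of norm at most $\|\varphi'\|_\infty$ and Hessian of norm at most $\|\varphi''\|_\infty$. Composing with $x\mapsto x/\|x\|$, and arguing likewise for $\varphi^2$, gives the dimension-free bounds
\begin{equation}\label{eq:TQ}
\|\nabla^jT\|+\|\nabla^jQ\|=O(\|x\|^{-j}),\qquad j=0,1,2.
\end{equation}
If $s$ is a sign vector of $x$, then $|s_i-\varphi_i|=1-|\varphi_i|\le1-\varphi_i^2$. Hence
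\begin{equation}\label{eq:sign}
\Big|T-\frac1n\sum_is_i\Big|\le Q.
\end{equation}

Put $m_t=2t/n-1$ and
\[
a(u)=-\frac{u\,\chi(3u)}{Z_n},\qquad Z_n=\frac1n\sum_{t=0}^{n-1}m_t^2\,\chi(3m_t).
\]
For each $n\ge3$ some $m_t$ lies in $(0,\frac12]$, so $Z_n>0$. Also $Z_n$ converges to a positive integral. Thus $\inf_{n\ge3}Z_n>0$, and $a,a',a''$ are bounded uniformly in $n$. The function $a$ is odd and vanishes for $|u|\ge\frac23$. Since $m_0=-1$ and $m_{n-t}=-m_t$, we have
\begin{equation}\label{eq:cancel}
\sum_{t=0}^{n-1}a(m_t)=0,\qquad\sum_{t=0}^{n-1}a(m_t)\,m_t=-n.
\end{equation}

\paragraph{Step 3: a perturbation that preserves aiming.}
For $\gamma\le1/24$ and $x\ne0$, define
\begin{gather*}
K=a(T)\,\chi(Q/\gamma),\qquad q=Tz+\frac{\langle\one,x\rangle}{\sigma\sqrt n},\qquad F=\gamma^2\|x\|\,\zeta\Big(\frac q{\gamma^2\|x\|}\Big),\\
\omega=\big(1-\chi(\|x\|)\big)\,\chi\Big(\frac{\|x\|}{\gamma^2R}\Big)\,\chi\Big(\frac z{\gamma\|x\|}\Big),\qquad V=K\omega F.
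\end{gather*}
The function $V$ vanishes for $0<\|x\|\le1$, so it extends by zero to a $C^\infty$ function on $\R^{n+1}$. On its support,
\begin{equation}\label{eq:supp}
\|x\|\ge1,\qquad|z|\le2\gamma\|x\|,\qquad\|w\|\le3\gamma^2R,\qquad Q\le2\gamma.
\end{equation}

\begin{lemma}\label{lem:V}
We have $\|\nabla V\|=O(1)$ and $\|\nabla^2V\|=O_\gamma(1)$. For all $w$ and all $\bar w\in\proj_S(w)$,
\begin{equation}\label{eq:V}
|V(w)|+|\langle\nabla V(w),w-\bar w\rangle|=O(\gamma R).
\end{equation}
\end{lemma}
\begin{proof}
It suffices to work on the support of $V$. Say that $f$ has \emph{degree} $m$ if $\|\nabla^jf\|=O_\gamma(\|x\|^{m-j})$ there for $j=0,1,2$. Degrees add under products. Degree zero is preserved by composition with a bounded function that has two bounded derivatives.

By \eqref{eq:TQ} and \eqref{eq:supp}, the functions $T$ and $Q$ have degree zero, while $z$, $q$ and $\|x\|$ have degree one. The function $1/\|x\|$ has degree $-1$. Each function $\chi(\|x\|/\rho)$ has degree zero uniformly in $\rho>0$, because its derivatives vanish unless $\rho\le\|x\|\le2\rho$. It follows that $V$ has degree one. Since $\|x\|\ge1$, its Hessian is $O_\gamma(1)$.

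We now keep track of $\gamma$. We have $|F|\le2\gamma^2\|x\|$, which bounds $|V|$ as claimed. Also $\|\nabla(K\omega)\|=O(1/(\gamma\|x\|))$, so $F\nabla(K\omega)=O(\gamma)$. Writing $u=q/(\gamma^2\|x\|)$, we have
\[
\nabla F=\zeta'(u)\nabla q+\gamma^2\big(\zeta(u)-u\zeta'(u)\big)\nabla\|x\|,\qquad
\nabla q=\Big(T,\frac{\one}{\sigma\sqrt n}\Big)+z\nabla T.
\]
Here $z\nabla T=O(\gamma)$ by \eqref{eq:TQ} and \eqref{eq:supp}. Altogether,
\[
\nabla V=K\omega\,\zeta'(u)\Big(T,\frac{\one}{\sigma\sqrt n}\Big)+O(\gamma).
\]
In particular $\|\nabla V\|=O(1)$. By Lemma~\ref{lem:nearest} and \eqref{eq:supp}, we have $w-\bar w=\lambda\nu_s+O(\gamma R)$ for a sign vector $s$ of $x$. By \eqref{eq:sign},
\[
\Big|\Big\langle\Big(T,\frac{\one}{\sigma\sqrt n}\Big),\nu_s\Big\rangle\Big|=\Big|T-\frac1n\sum_is_i\Big|\le2\gamma.
\]
These estimates give \eqref{eq:V}.
\end{proof}

Fix $\gamma$ so that the left side of \eqref{eq:V} is at most $R/10=2\theta G^2$, and set $\cL=\cL_0+V$. The support of $V$ lies in the slab $|z|\le R/10$, where $\cL_0\ge8G^2$. Hence $\cL\ge\frac34\cL_0$ everywhere. Thus $\cL$ has zero set $S$ and satisfies \eqref{QG}. On the slab,
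\[
\langle\nabla\cL(w),w-\bar w\rangle-\theta\cL(w)\ge\tfrac25\theta\cL_0(w)-2\theta G^2\ge0.
\]
Outside the slab $\cL=\cL_0$. So \eqref{Aim} holds everywhere, and for every nearest point.

\paragraph{Step 4: the sample losses.}
Define
\[
N_i(w)=G^2\,\chi\Big(\frac{20\|w\|}R\Big)\Big(\zeta(x_i/G)-\frac1n\sum_{j=1}^n\zeta(x_j/G)\Big),\qquad\ell_i=\cL-N_i.
\]
The $N_i$ sum to zero, so the $\ell_i$ average to $\cL$. Each $N_i$ is supported in the slab and satisfies $|N_i|\le4G^2$, while $\cL\ge6G^2$ on the slab. Hence $\ell_i\ge0$. Since $R\ge20G$,
\[
\|\nabla^2N_i\|=O(1+G/R+G^2/R^2)=O(1).
\]
We may now fix an absolute constant $\beta_0\ge\max\{8,2\|\zeta'\|_\infty\}$ that bounds all $\|\nabla^2\ell_i\|$. Assumption~\ref{ass} is verified. Let $U$ be the open ball of radius $1/(8\sqrt n)$ around the origin. It is disjoint from $S$ by Lemma~\ref{lem:nearest}.

\paragraph{Step 5: every epoch closes up.}
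Fix $w_0=(z_0,x_0)\in U$ and $\eta\in[\eta_\star,2/\beta_0]$. For $0\le t<n$ put
\[
g_t=(1,0)+a(m_t)\Big(m_t,\frac{\one}{\sigma\sqrt n}\Big).
\]
By \eqref{eq:cancel}, $\sum_{t<n}g_t=0$. For a set $A\subseteq\{1,\dots,n\}$ of size $t$, define
\begin{equation}\label{eq:orbit}
w_A=w_0+\eta G\,\big(0,\one_A-\tfrac tn\one\big)-\eta\sum_{j<t}g_j.
\end{equation}
Both the empty set and the full set give $w_A=w_0$. We claim that
\begin{equation}\label{eq:claim}
\nabla\ell_i(w_A)=g_t-G\,(0,e_i-\tfrac1n\one)\qquad\text{for all }i\notin A.
\end{equation}
This says that $w_A-\eta\nabla\ell_i(w_A)=w_{A\cup\{i\}}$, so part (a) follows by induction along any order.

To prove the claim, write $w_A=(z,x)$ and $B=\eta G\sqrt n$. The drift $\eta\sum_{j<t}g_j$ has norm $O(\eta n)$, and each of its $x$-coordinates is $O(\eta\sqrt n)$. By \eqref{eq:regime}, both $1$ and $\eta n$ are at most $\mu B$. Therefore
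\begin{equation}\label{eq:position}
\big\|x-\eta G(\one_A-\tfrac tn\one)\big\|_\infty=O(\mu\eta G),\qquad|z|+\frac{|\langle\one,x\rangle|}{\sqrt n}=O(\mu B).
\end{equation}
Recall that $\eta\le1/4$. For small $\mu$ we get $\|x\|_\infty<G$ and $\|w_A\|\le B\le\mu R/20$. Hence $\nabla\cL_0(w_A)=(1,0)$ and $\nabla N_i(w_A)=G(0,e_i-\frac1n\one)$. It remains to show that $\nabla V(w_A)=g_t-(1,0)$.

\emph{Case 1: $\frac18\le\frac tn\le\frac78$.} By \eqref{eq:position},
\[
r=\eta G\Big(\sqrt{\tfrac tn(1-\tfrac tn)}+O(\mu)\Big),\qquad\min_j\frac{|x_j|}r\ge\frac1{\sqrt7}-O(\mu)>\frac14,
\]
and $x_j$ is positive exactly when $j\in A$. On a neighborhood of $w_A$, each $\varphi_j$ is therefore constant, equal to $1$ on $A$ and to $-1$ off $A$. There $T=m_t$, $Q=0$ and $K=a(m_t)$.

Moreover $B/4\le\|x\|\le B$. For $\mu$ small in terms of $\gamma$, \eqref{eq:regime} and \eqref{eq:position} give
\[
2<\|x\|<\gamma^2R,\qquad|z|<\gamma\|x\|,\qquad|q|<\gamma^2\|x\|.
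\]
Thus $\omega=1$ and $F=q$ near $w_A$. On this neighborhood $V$ is the linear function
\[
a(m_t)\Big(m_tz+\frac{\langle\one,x\rangle}{\sigma\sqrt n}\Big),
\]
which has the required gradient.

\emph{Case 2: $\frac tn<\frac18$.} Here $a(m_j)=0$ for all $j\le t$. So $x=x_0+\eta G(\one_A-\frac tn\one)$, and we must show $\nabla V(w_A)=0$. This is clear if $\|x\|\le1$.

Otherwise $r>1/\sqrt n$. For $j\notin A$ we have $x_j\le\|x_0\|<r/8$, so $\varphi_j\le0$ and $\varphi_j+\varphi_j^2\le0$. For $j\in A$ we have $\varphi_j+\varphi_j^2\le2$. Averaging gives
\[
T\le m_t+Q<-\tfrac34+Q.
\]
As $2\gamma\le\frac1{12}$, either $Q\ge2\gamma$ or $T<-\frac23$. In both cases $K$ and $\nabla K$ vanish at $w_A$, and so does $\nabla V$.

\emph{Case 3: $\frac tn>\frac78$.} Here $a(m_j)=0$ for all $j\ge t$. By \eqref{eq:cancel}, again $x=x_0+\eta G(\one_A-\frac tn\one)$. If $\|x\|>1$, then $\varphi_j\ge0$ for $j\in A$. Averaging $\varphi_j-\varphi_j^2$ gives $T\ge m_t-Q>\frac34-Q$, and we conclude as in Case 2. This proves \eqref{eq:claim} and part (a).

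\paragraph{Step 6: leaving takes a long time.}
Consider the box $\mathcal B=\{(0,x):\|x\|_\infty\le3G\}$. Suppose $\|w\|<R/20$ and $0\le\eta\le2/\beta_0$. The vector $\eta\nabla N_i(w)$ is supported on those $x$-coordinates with $|x_j|<2G$. Its entries have size at most $\eta G\|\zeta'\|_\infty\le G$. Adding it to $w$ therefore leaves the distance to $\mathcal B$ unchanged. Since $\|\nabla\cL(w)\|=O(1)$, we obtain
\[
\dist(w-\eta\nabla\ell_i(w),\mathcal B)\le\dist(w,\mathcal B)+O(\eta).
\]
As long as the preceding iterates have norm less than $R/20$, it follows that
\[
\|w_t\|\le3G\sqrt n+1+O\Big(\sum_{j<t}\eta_j\Big)\le\frac{\mu R}5+O(cR).
\]
We used $1\le G\sqrt n\le\mu R/20$ and $1/(\alpha\theta)=4R$. For small $\mu$ and $c$ the right side is at most $R/25$, so the bound holds by induction on $t$. Since $\dist(0,S)\ge0.99R$,
\[
\frac{\dist(w_t,S)}{\dist(w_0,S)}\ge\frac{0.99-0.04}{0.99+0.04}>\frac9{10}.
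\]
This proves part (b).\qed

\subsection{Proof of Theorem~\ref{thm:flat}}
We keep the notation of Section~\ref{sec:trap}, but replace both $P$ and $V$ by zero. Then $S=\{z=-R\}$, and $\cL=\cL_0$ satisfies \eqref{QG} and \eqref{Aim} by Lemma~\ref{lem:background}. For suitable $c$ and $C$, the hypotheses $n\le c\sqrt\kappa$ and $\eta\ge\eta_\star$ now give
\begin{equation}\label{eq:regime2}
n\le\mu\,\theta G\qquad\text{and}\qquad\eta G\ge1/\mu.
\end{equation}
These imply \eqref{eq:regime}. Define
\[
W_i=K\,(T-\varphi_i)\,\big(1-\chi(r)\big)\,\chi(r/G)\;r\,\zeta(z/r),\qquad\ell_i=\cL_0-N_i+W_i,
\]
with $W_i=0$ where $x=0$. The $W_i$ are smooth and sum to zero.

On the support of $W_i$ we have $1\le r\le2G$ and $|z|\le2r\le R/10$. Also $|W_i|=O(G)$, which is at most $G^2$ for small $\mu$. Since $\cL_0\ge8G^2$ on the slab, the losses are nonnegative.

For smoothness, repeat the degree count of Lemma~\ref{lem:V} with $r$ in place of $\|x\|$. The functions $r$ and $z$ have degree one. The functions $T$ and $K$ have degree zero, because $r\le\|x\|$. So does $\varphi_i$, whose derivatives vanish unless $|x_i|\le r/4$. Thus $W_i$ has degree one, and its gradient and Hessian are $O_\gamma(1)$. Choosing $\beta_0$ accordingly verifies Assumption~\ref{ass}.

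Define $w_A$ by \eqref{eq:orbit}, now with
\[
g_t=\big(1+a(m_t)(1+m_t),\,0\big).
\]
Again $\sum_{t<n}g_t=0$ by \eqref{eq:cancel}, and \eqref{eq:position} still holds. In Case 1, \eqref{eq:regime2} gives $2<\eta G/4\le r<G$ and $|z|=O(1+\eta n)=O(\mu\eta G)<r$. For $i\notin A$ we therefore have $W_i=a(m_t)(m_t+1)z$ near $w_A$.

In Cases 2 and 3, either $r\le1$, or the earlier argument shows that $K$ and $\nabla K$ vanish at $w_A$. Either way $\nabla W_i(w_A)=0$. This proves \eqref{eq:claim}, and hence (a). Step 6 applies as before, because $\nabla\cL_0+\nabla W_i$ is bounded on the slab by an absolute constant.\qed

\subsection{Proof of Theorem~\ref{thm:general}}\label{sec:general}
Rescale so that $\beta=1$. Put
\[
\tau=n\eta\le\tfrac1{200},\qquad M=\sqrt{2\cL(w_0)},\qquad D=\dist(w_0,S).
\]
Nonnegativity and smoothness give $\|\nabla\ell_i\|^2\le2\ell_i$ and $\|\nabla\cL\|^2\le2\cL$. In particular $\sqrt{2\cL}$ is $1$-Lipschitz. Together with \eqref{QG}, this yields $M\le D\le\sqrt\kappa M$.

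For any order, summing the steps gives $\max_t\|w_t-w_0\|\le\tau M+\tau\max_t\|w_t-w_0\|$. Hence
\begin{equation}\label{eq:stay}
\|w_t-w_0\|\le2\tau M,\qquad\tfrac23\cL(w_0)\le\cL(w_t)\le2\cL(w_0)\qquad(0\le t\le n).
\end{equation}
The same bounds hold for the gradient descent iterates $v_{t+1}=v_t-\eta\nabla\cL(v_t)$ with $v_0=w_0$. By \eqref{Aim},
\[
\dist^2(v_{t+1},S)\le\dist^2(v_t,S)-2\eta(\theta-\eta)\cL(v_t).
\]
Since $\eta\le\theta/4$, we get
\begin{equation}\label{eq:gd}
\dist^2(v_n,S)\le D^2-\tau\theta\cL(w_0).
\end{equation}

We now compare the two sequences. Let $\xi_i=\nabla\ell_i-\nabla\cL$ and $Y_t=\sum_{j<t}\xi_{\pi(j)}(v_j)$. Then
\begin{equation}\label{eq:compare}
w_t-v_t=-\eta Y_t-\eta\sum_{j<t}\big(\nabla\ell_{\pi(j)}(w_j)-\nabla\ell_{\pi(j)}(v_j)\big).
\end{equation}
Write $\|X\|_{L^2}=(\EE\|X\|^2)^{1/2}$. The points $v_j$ are deterministic, and $\frac1n\sum_i\|\xi_i(v_j)\|^2\le2\cL(v_j)\le2M^2$. Lemma~\ref{lem:perm} therefore gives $\|Y_t\|_{L^2}\le2\sqrt nM$. By \eqref{eq:compare},
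\[
\max_t\|w_t-v_t\|_{L^2}\le\frac{2\eta\sqrt nM}{1-\tau}\le3\eta\sqrt nM.
\]

At $t=n$ there is further cancellation. Since $\sum_i\xi_i(w_0)=0$, we may replace $\xi_i(v_j)$ by $\xi_i(v_j)-\xi_i(w_0)$ in $Y_n$. The mean square of these vectors over $i$ is at most $\|v_j-w_0\|^2\le4\tau^2M^2$. Lemma~\ref{lem:perm} now gives $\|Y_n\|_{L^2}\le3\tau\sqrt nM$, and \eqref{eq:compare} yields
\[
\|w_n-v_n\|_{L^2}\le6\tau\eta\sqrt nM.
\]
Combining this with \eqref{eq:gd}, we obtain
\begin{align*}
\EE\dist^2(w_n,S)&\le\dist^2(v_n,S)+12\tau\eta\sqrt n\,MD+36\tau^2\eta^2nM^2\\
&\le D^2-\tau\big(\theta-26\eta\sqrt{n\kappa}\big)\cL(w_0)\le D^2-\tfrac12\tau\theta\cL(w_0).
\end{align*}
Now \eqref{QG} gives \eqref{eq:contract}.\qed

\subsection{Proof of Theorem~\ref{thm:regular}}
We keep the normalization and notation of Section~\ref{sec:general}. The bounds \eqref{eq:stay} used only $\tau\le1/200$, so they remain valid. For every order, the iterates lie in the ball $\mathcal W$ of radius $M\le D$ around $w_0$. On $\mathcal W$ define
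\[
f_i(w)=\langle\nabla\ell_i(w),w-\proj_S(w)\rangle,\qquad\Gamma_i=\|\nabla\ell_i(w_0)\|+M.
\]
Then $\frac1n\sum_i\Gamma_i^2\le4M^2$. On $\mathcal W$ we have $\|\nabla\ell_i\|\le\Gamma_i$ and $\dist(\cdot,S)\le2D$. Hence $f_i$ is Lipschitz there with constant $2D+(1+\Lambda)\Gamma_i$. Aiming says that $\frac1n\sum_if_i\ge\theta\cL$.

Fix $t<n$. Let $J$ be uniform on $\{0,\dots,n-1\}$ and independent of $\pi$. Let $\pi'$ be $\pi$ with the entries in positions $t$ and $J$ exchanged, and let $w_t'$ be the corresponding iterate. The order $\pi'$ is uniform and independent of $J$, and $\pi(t)=\pi'(J)$. Thus $\pi(t)$ is uniform conditionally on $\pi'$, and
\[
\EE f_{\pi(t)}(w_t')\ge\theta\,\EE\cL(w_t')\ge\tfrac23\theta\cL(w_0).
\]

If $J\ge t$, then $w_t'=w_t$. If $J<t$, the first $t$ steps of the two runs use different samples only at step $J$. Each step map is $(1+\eta)$-Lipschitz, and $(1+\eta)^n\le2$. In both cases
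\[
\|w_t-w_t'\|\le2\eta\big(\Gamma_{\pi(t)}+\Gamma_{\pi(J)}\big),
\]
so $\|w_t-w_t'\|_{L^2}\le8\eta M$. By Cauchy--Schwarz,
\[
\EE\big|f_{\pi(t)}(w_t)-f_{\pi(t)}(w_t')\big|\le8\eta M\big(2D+2(1+\Lambda)M\big)\le64\eta(\sqrt\kappa+\Lambda)\cL(w_0).
\]
Bounding $\dist(w_{t+1},S)$ by $\|w_{t+1}-\proj_S(w_t)\|$, we conclude that
\begin{align*}
\EE\dist^2(w_{t+1},S)-\EE\dist^2(w_t,S)&\le-2\eta\,\EE f_{\pi(t)}(w_t)+\eta^2\,\EE\Gamma_{\pi(t)}^2\\
&\le-\eta\Big(\tfrac43\theta-136\eta(\sqrt\kappa+\Lambda)\Big)\cL(w_0)\le-\tfrac12\eta\theta\cL(w_0).
\end{align*}
Summing over $t$ and applying \eqref{QG} gives \eqref{eq:contract}.\qed

\subsection{Proofs of Corollaries~\ref{cor:cost} and \ref{cor:reach}}\label{sec:cors}
For the upper bound in Corollary~\ref{cor:cost}, iterate Theorem~\ref{thm:general} with $\eta=\theta/(200\beta\sqrt{n\kappa})$. This stepsize is admissible because $n\le\kappa$.

For the lower bound, use the problem of Theorem~\ref{thm:trap} with $u_0\in U$. The epochs with $\eta_k\ge\eta_\star$ come first, and by (a) each of them ends at $u_0$. The remaining steps among the first $nk$ have stepsizes summing to at most $nk\eta_\star$. By (b), the distance cannot fall below $\frac9{10}$ of its initial value until $nk$ exceeds a constant multiple of $1/(\alpha\theta\eta_\star)$. This quantity is a constant multiple of $\sqrt n\kappa^{3/2}/\theta^2$.

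For convex $S$, argue in the same way from Theorem~\ref{thm:flat} and from Theorem~\ref{thm:regular} with $\eta=\theta/(400\beta\sqrt\kappa)$.

For Corollary~\ref{cor:reach} we use \cite[Theorem 4.8(8)]{federer}: if $S$ has reach at least $\rho$ and $\rho'<\rho$, then $\proj_S$ is $\rho/(\rho-\rho')$-Lipschitz on $\{\dist(\cdot,S)\le\rho'\}$. Theorem~\ref{thm:regular} thus applies with $\Lambda=2$ at every point within distance $\rho/4$ of $S$.

Put $X_k=\dist^2(u_k,S)$ and $p=1-\alpha\theta\eta n/4$. Let $k_*$ be the first index with $X_k>\rho^2/16$. The sequence $p^{-(k\wedge k_*)}X_{k\wedge k_*}$ is a nonnegative supermartingale. By the maximal inequality, with probability at least $1-\delta$ it never exceeds $X_0/\delta\le\rho^2/16$. On that event $k_*=\infty$, and the stated bound holds for all $k$.\qed

\medskip
We also justify the remark after Corollary~\ref{cor:reach}. The set $S$ of Section~\ref{sec:trap} is the graph of a function with Hessian $O(1/R)$. For $v,v'\in S$, the distance from $v'-v$ to the tangent space at $v$ is therefore $O(\|v'-v\|^2/R)$. By \cite[Theorem 4.18]{federer}, a uniform bound $\|v'-v\|^2/(2\rho)$ on this distance implies reach at least $\rho$. So the reach is at least a constant multiple of $R$, while the center of $U$ lies within distance $R$ of $S$.

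\section{An auxiliary result on random orders}
The following is a vector form of Hoeffding's variance formula \cite{hoeffding}.

\begin{lemma}\label{lem:perm}
Let $n\ge2$ and $t\le n$. Let $y_{ij}$, for $1\le i\le n$ and $0\le j<t$, be fixed vectors with $\sum_iy_{ij}=0$ for each $j$. For a uniformly random order $\pi$,
\[
\EE\Big\|\sum_{j<t}y_{\pi(j),j}\Big\|^2\le\frac1{n-1}\sum_{i,j}\|y_{ij}\|^2.
\]
\end{lemma}
\begin{proof}
For $j\ne l$, the pair $(\pi(j),\pi(l))$ is uniform among pairs of distinct indices. The zero-sum condition gives
\[
\EE\langle y_{\pi(j),j},y_{\pi(l),l}\rangle=-\frac1{n(n-1)}\sum_i\langle y_{ij},y_{il}\rangle.
\]
Adding the diagonal terms, we find
\[
\EE\Big\|\sum_{j<t}y_{\pi(j),j}\Big\|^2=\frac1{n-1}\sum_{i,j}\|y_{ij}\|^2-\frac1{n(n-1)}\sum_i\Big\|\sum_{j<t}y_{ij}\Big\|^2.
\]
Dropping the last term proves the lemma.
\end{proof}

\end{document}
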